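\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\rR{{\mathbb R}}
\def\cC{{\mathbb C}}
\def\jj{{\mathrm j}}
\def\dd{{\mathrm d}}
\def\one{{\mathbf 1}}
\def\tin{{\mathrm{in}}}
\def\tout{{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\def\pf{\noindent\textit{Proof:} }
\def\epf{{\hfill$\square$\medskip}}

\title{Joint Reconstruction of Several Bandlimited Fields From Shared
Unknown Sampling Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that does not know its location may measure several fields at
once. We ask how much is gained from the fact that these readings share
one location.

The model has $K$ independent periodic Gaussian fields, with flat
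spectrum on the frequencies $-b,\ldots,b$, and $n$ sensors at
independent, uniform, unknown locations. If the samples are perfect and
$2\le K\le 2b$, then about $\frac{K}{K-1}(2b+1)$ sensors almost surely
determine the fields up to a common shift and reflection. The required
number is found to within one. Next, the samples carry Gaussian noise of
fixed positive variance, the order of the sensors is known, and $n$
exceeds a sufficiently large fixed power of $b$. Up to powers of
$\log b$, the least mean-squared error is then $b^2/n$ for $K=1$ and
$b^{K/(K-1)}/n$ for each fixed $K\ge2$. In this regime a second field
leaves the bandwidth exponent unchanged, while every further field
lowers it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ sensors are scattered at random over an interval and
only their left-to-right order is recorded. Kumar~\cite{kumar13} showed
that a bounded periodic field with frequencies $-b,\ldots,b$ can still be
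estimated from perfect samples, with mean-squared error asymptotically at
most $\pi^2b^2(2b+1)/n$. The rate $1/n$ survives measurement
noise~\cite{kumar15}, and it is the same rate as for noisy sensors that
know their locations. The price of unknown locations therefore lies in
the dependence on the bandwidth $b$.

Now let each sensor read $K$ fields, such as temperature, humidity and
pressure. The fields may be independent, but an error in a sensor's
presumed location displaces all its readings together. It is natural to
ask how much of the price can be recovered by estimating the fields
jointly. This question is answered here for independent Gaussian fields
with a flat spectrum and independent uniform sensor locations.

Two results are established:
\begin{enumerate}
\item Let the samples be perfect, let $2\le K\le2b$, and put
$n_0=2b+1+\lceil 2b/(K-1)\rceil$. Almost surely, $n_0+1$ sensors
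determine the fields \textit{exactly}, up to a common shift and
reflection, even without order information. Fewer than $n_0$ sensors do
not, even with it (Theorem~\ref{thm:perfect}).
\item Let the order be known and the noise be Gaussian with variance
$\sigma^2\in[\sigma_0^2,b]$, where $K$ and $\sigma_0>0$ are fixed. For
$n$ above a fixed power of $b$, the least distortion over \textit{all}
estimates is, up to powers of $\log b$,
\begin{align}
\frac{(\sigma^2b)^{1-\alpha}\,(b^2)^{\alpha}}{n},\qquad
\alpha:=\begin{cases}1,&K=1,\\ 1/(K-1),&K\ge2.\end{cases}
\label{eq:law}
\end{align}
An explicit estimate attains this order (Theorem~\ref{thm:main}).
\end{enumerate}
Known locations give distortion of order $\sigma^2b/n$. So
(\ref{eq:law}) is a weighted geometric mean of the known-location and the
single-field distortions. For fixed $\sigma$ and $K=1,2,3,4,\ldots$, the
exponents of $b$ are $2,2,\frac32,\frac43,\ldots$. Two fields are
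recovered from $4b+2$ perfect samples, and yet under noise they have the
same exponent as one field.

\noindent\textit{Prior art:} Sampling of one signal at unknown locations
was studied by Marziliano and Vetterli~\cite{marziliano},
Browning~\cite{browning}, and Elhami et al.~\cite{elhami}. Random
perturbations of a grid were treated by Nordio et al.~\cite{nordio} and
by Weller and Goyal~\cite{weller}. Mallick and Kumar~\cite{mallick}
replace order information by a nonuniform deployment on a grid. The
closest works are \cite{kumar13,kumar15,kumarmobile}, which give $O(1/n)$
upper bounds for one field. The first stage of our estimate is the
discrete Fourier transform used in \cite{kumar15,kumarmobile}. In
\cite[Remark~4]{kumarmobile} it is observed that the location errors
resemble a Brownian bridge, and the design of estimates that use this
property is suggested.

The present work determines the optimal dependence on $b$ for each number
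of fields. The problem is reduced to the conditioning of a stack of
random triangular Toeplitz matrices. Similar stacks occur in blind
multichannel identification, where the absence of common zeros is the
classical condition for uniqueness~\cite{xu,carvalho}. A different
ensemble, the rectangular Toeplitz one, is studied in~\cite{onatski}.
Several tools are borrowed: the Bayesian Cram\'er--Rao argument of Gill
and Levit~\cite{gill}, the Schur recursion~\cite{kailath}, and the
$\bar\partial$ method and Uchiyama's lemma from proofs of the corona
theorem~\cite{garnett,nikolski}. The proof for perfect samples follows
the normal-bundle approach to interpolation by rational
curves~\cite{ran}.

\noindent\textit{Organization:} Section~\ref{sec:setup} describes the
model and collects standard facts. Section~\ref{sec:results} treats
perfect samples and then noisy samples. Section~\ref{sec:conclusions}
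concludes and notes what remains open.

\section{Problem setup and background results}
\label{sec:setup}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of
${\cal L}^2[0,1]$ or of a coefficient sequence in $\ell^2$, and $\dagger$
is the conjugate transpose. The letter $C$ denotes constants that depend
only on $K$ and $\sigma_0$ and may change from line to line.

\subsection{Field model and out-of-band leakage}

Let $e_k(t):=\exp(\jj2\pi kt)$. Let ${\cal T}_b$ be the real space of
$\rR^K$-valued functions
\begin{align*}
g(t)=\sum_{k=-b}^b a_ke_k(t),\qquad a_{-k}=\overline{a_k}\in\cC^K,
\end{align*}
and let $P$ be the orthogonal projection onto ${\cal T}_b$. The
components of $g$ are the $K$ fields. We take $g$ to be Gaussian on
${\cal T}_b$ with mean zero and covariance $I/(2b+1)$, so that each field
has unit mean power. Number the coefficients from the band edge:
\begin{align*}
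\xi_s:=\sqrt{2b+1}\;a_{b-s},\qquad 0\le s\le2b .
\end{align*}
Then $\xi_0,\ldots,\xi_{b-1}$ are i.i.d.\ ${\cal CN}(0,I_K)$.

A small displacement $\phi(t)$ of the sensors changes the readings by
$g'\phi$, and part of this product lies outside the band. On sequences
$u=(u_0,u_1,\ldots)$ define
\begin{align*}
(Su)_l:=\sum_{s=0}^{2b}\xi_su_{l+s}\in\cC^K\quad(l\ge0),\qquad
(\Delta u)_i:=(i+1)u_i .
\end{align*}
Let $u_i$ be the Fourier coefficient of $\phi$ at frequency $i+1$. Since
$b-s=(b+l+1)-(l+s+1)$, the coefficient of $g'\phi$ at frequency $b+l+1$
is
\begin{align}
\frac{\jj2\pi}{\sqrt{2b+1}}\Big[(b+l+1)(Su)_l-(S\Delta u)_l\Big],
\qquad l\ge0. \label{eq:leak}
\end{align}
For $m\le b$, restricting $S$ to sequences supported on
$\{0,\ldots,m-1\}$ gives the $Km\times m$ matrix $T$ with
\begin{align}
(Tu)_l=\sum_{s=0}^{m-1-l}\xi_su_{l+s},\qquad 0\le l<m. \label{eq:T}
\end{align}

\subsection{Sensor model and distortion}

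The locations $U_1,\ldots,U_n$ are i.i.d.\ uniform on $[0,1]$,
independent of $g$, and unobserved. Their order statistics are
$U_{1:n}\le\cdots\le U_{n:n}$. Perfect samples are the vectors $g(U_i)$.
Noisy ordered samples are
\begin{align*}
Y_i=g(U_{i:n})+\sigma W_i,\qquad 1\le i\le n,
\end{align*}
where the $W_i$ are i.i.d.\ ${\cal N}(0,I_K)$ and independent of
everything else. For noisy samples it is always assumed that $b\ge3$ and
$\sigma_0^2\le\sigma^2\le b$, with $b$ and $\sigma$ known. The least
distortion per field is
\begin{align*}
D_n:=\inf_{\widehat G}\ \frac1K\,\eE\|\widehat G-g\|^2,
\end{align*}
where $\widehat G$ ranges over all functions of $Y_1,\ldots,Y_n$. The
expectation includes the randomness of $g$.

\subsection{Standard facts}

\begin{fact}\cite{david}
\label{fact:order}
Let $\delta_i:=U_{i:n}-i/n$. Uniformly in $i$ and $l$,
\begin{align*}
n\,\eE(\delta_i\delta_l)=\frac{\min(i,l)}{n}-\frac{il}{n^2}+O(1/n),
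\qquad \eE|\delta_i|^p=O(n^{-p/2})\ \mbox{ for each fixed } p\ge1 .
\end{align*}
\end{fact}

The limiting covariance is that of a Brownian bridge $B$. The Fourier
coefficients $B_k$, $k\ge1$, of the bridge are independent
${\cal CN}(0,(2\pi k)^{-2})$ variables. Hence $B^\circ:=B-\int_0^1B$ is
stationary on the circle with variance $1/12$, and
$B=B^\circ-B^\circ(0)$.

\begin{fact}\cite{vaart}
\label{fact:fisher}
In a model that is differentiable in quadratic mean, the score of a
statistic is the conditional expectation of the full score. So a
statistic has no more Fisher information than the full data.
\end{fact}

\begin{fact}\cite{bcr}
\label{fact:semi}
A semialgebraic set has finitely many connected components. Let $\Psi$ be
a polynomial map on such a set ${\cal Z}$. Then $\Psi({\cal Z})$ is
semialgebraic, and $\dim{\cal Z}-\dim\Psi({\cal Z})$ lies between the
least and the greatest dimension of a nonempty fibre.
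\end{fact}

\section{Recovery and estimation with shared locations}
\label{sec:results}

\subsection{Finitely many perfect samples determine two or more fields}

Call $\tilde g\in{\cal T}_b$ \textit{consistent} with the samples if each
$g(U_i)$ is a value of $\tilde g$. Call it \textit{equivalent} to $g$ if
$\tilde g(t)=g(t_0\pm t)$ for some $t_0$. Equivalent fields are always
consistent.

\begin{theorem}[Perfect samples]
\label{thm:perfect}
Let $2\le K\le2b$, $q:=\lceil2b/(K-1)\rceil$ and $n_0:=2b+1+q$. The
following hold almost surely.
\begin{enumerate}
\item[(a)] If $n<n_0$, infinitely many inequivalent fields produce the
given samples in the given order.
\item[(b)] If $n=n_0$, finitely many inequivalent fields are consistent.
\item[(c)] If $n>n_0$, every consistent field is equivalent to $g$.
\end{enumerate}
\end{theorem}

\pf View the locations as points $z=e_1(t)$ of the unit circle. Then
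$\Psi(g,t_1,\ldots,t_n):=(g(t_1),\ldots,g(t_n))$ is a polynomial map from
a manifold of dimension $d:=K(2b+1)+n$ to $\rR^{Kn}$.

(a) Here $d-Kn\ge2$. The rank of $\Psi$ is constant near almost every
point, so the fibre there is locally a manifold of dimension at least
two. On it, a nonconstant field allows only finitely many location
vectors. Each equivalence class therefore occupies at most one dimension,
and (a) follows.

(b) The vector $p(z):=z^bg'$ is a polynomial of degree at most $2b$ with
no $z^b$ term. We claim that almost surely
\begin{align}
Q\mapsto Qp\ \mbox{ maps the polynomial rows of degree}<q
\mbox{ onto the polynomials of degree}<2b+q. \label{eq:onto}
\end{align}
The minors of this map are polynomials in $a_k,\overline{a_k}$, $k\ge1$.
So one complex example with no $z^b$ term suffices. Take the components
$z^{\min(kq,2b)}$, $0\le k<K$, for which (\ref{eq:onto}) is clear. If one
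of them is $z^b$, then $2\le q\le b$, and we replace it by
$z^{b-1}+z^{b+q-1}$. The other components supply all exponents outside
$[b,b+q)$, and the $q$ shifts of the new one supply the rest. This proves
the claim.

Call a point \textit{good} if the $t_i$ are distinct, $a_b\ne0$, and
(\ref{eq:onto}) holds. At such a point, (\ref{eq:onto}) also holds with
$q+1$ in place of $q$, and the kernel gains $K-1$ dimensions. So $p$ is
annihilated by $K-1$ rows $Q$ of degree $q$ with linearly independent
leading coefficients.

Let $(h,\tau_1,\ldots,\tau_n)$ be in the kernel of the derivative of
$\Psi$ at a good point, that is, $h(t_i)+\tau_ig'(t_i)=0$ for all $i$.
For each of the above rows, $Qz^bh$ has degree less than $n_0$ and has
$n_0$ zeros, so it vanishes. Thus $z^bh=\lambda p$ for a rational
function $\lambda$. By (\ref{eq:onto}) some polynomial row has $Qp=1$.
Hence $g'$ has no zero and $\lambda$ is a polynomial, which is constant
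because $\deg p=2b$. The kernel is therefore the direction of a common
shift. Near a good point, the fibre of $\Psi$ is a single orbit of
shifts.

The set ${\cal Z}$ of points that are not good is shift-invariant and has
dimension at most $d-1$. By Fact~\ref{fact:semi},
$\dim\Psi({\cal Z})\le d-2$, and the good points mapped into
$\Psi({\cal Z})$ form a set of dimension at most $d-1$. So almost surely
the observed fibre contains only good points. Its connected components
are then orbits, and there are finitely many.

(c) The samples at $U_1,\ldots,U_{n_0}$ leave finitely many candidates.
Almost surely $g(U_{n_0+1})$ excludes every candidate whose range meets
that of $g$ in a finite set. Any other candidate $\tilde g$, viewed as a
Laurent polynomial in $z$, parametrizes the same irreducible complex
curve as $g$.

Almost surely the first component of $g$ is a rational function of degree
$2b$. The second component, being independent of the first, almost surely
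separates the points of a chosen regular fibre of the first. So $g$ is
birational onto its curve, and $\tilde g=g\circ\mu$ with $\mu$ rational.
Comparing degrees and poles gives $\mu(z)=cz^{\pm1}$. Conjugate symmetry
of the extreme coefficients gives $|c|=1$. \epf

\subsection{Estimation from noisy ordered samples}

Pretend that the $i$-th sensor is at $i/n$, and form
\begin{align*}
X:=\sum_{|k|\le2b}\widehat A_ke_k,\qquad
\widehat A_k:=\frac1n\sum_{i=1}^nY_i\,e_k(-i/n).
\end{align*}
Write $X^\tin:=PX$ and $X^\tout:=X-PX$. Fact~\ref{fact:order} suggests
that $\sqrt n(X-g)$ behaves like
\begin{align*}
N:=\sum_{|k|\le2b}N_ke_k,\qquad
N_k:=\int_0^1e_{-k}(t)\,\big[g'(t)B(t)\,\dd t+\sigma\,\dd W(t)\big].
\end{align*}
Here $W$ is a standard Brownian motion in $\rR^K$, and $g,B,W$ are
independent. Split $N$ in the same way as $X$. Given $g$, it is Gaussian
with an explicit covariance matrix $\Sigma_g$. Let $\Lambda_g$ be the
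regression matrix, defined by
$\eE(N^\tin\mid N^\tout,g)=\Lambda_gN^\tout$. The proposed estimate
predicts the in-band error from the out-of-band leakage and subtracts it:
\begin{align}
\widehat G:=X^\tin-\Lambda_{X^\tin}X^\tout. \label{eq:estimate}
\end{align}
For the converse, define a symmetric matrix $J_g$ on ${\cal T}_b$ by
\begin{align}
\langle J_gh,h\rangle:=\min_\phi\big\{\sigma^{-2}\|h-g'\phi\|^2
+\|\phi'\|^2\big\}. \label{eq:J}
\end{align}
The minimum is over real scalar trigonometric polynomials of degree at
most $b$ with $\phi(0)=0$.

\begin{theorem}[Reduction to a linear problem]
\label{thm:linear}
There is a $C$ such that, for $n\ge b^C$, the estimate
(\ref{eq:estimate}) satisfies
\begin{align*}
\tfrac12\,\eE\tr J_g^{-1}\ \le\ nKD_n\ \le\ n\,\eE\|\widehat G-g\|^2\
\le\ \eE\|N^\tin-\Lambda_gN^\tout\|^2+1 .
\end{align*}
\end{theorem}

\pf Put $\beta:=b(1+\|g\|)$. Each fixed moment of $\beta$ is at most a
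fixed power of $b$.

\textit{Upper bound.} The matrix $\Sigma_g$ is $\sigma^2I$ plus a
positive semidefinite matrix that is quadratic in $g$, with coefficients
at most $b^C$. So $\Lambda_g$ and its first derivatives in $g$ are
bounded by $\beta^C$. For $n>4b$, the transform of the values $g(i/n)$ is
exactly $g$. Also,
\begin{align*}
Y_i-g(i/n)=g'(i/n)\delta_i+\sigma W_i+O(\|g''\|_\infty\delta_i^2).
\end{align*}
Condition on $g$, apply Fact~\ref{fact:order}, and replace Riemann sums
of Lipschitz functions by integrals. It follows that $\sqrt n(X-g)$ has
second-moment matrix $\Sigma_g+O(\beta^Cn^{-1/2})$. Each fixed moment of
its norm is at most a fixed power of $\beta$. Now
\begin{align*}
\widehat G-g=(X^\tin-g-\Lambda_gX^\tout)
+(\Lambda_g-\Lambda_{X^\tin})X^\tout .
\end{align*}
By the mean value theorem and H\"older's inequality, the last term has
conditional root-mean-square at most $\beta^C/n$. Averaging over $g$
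gives the upper bound with error $b^Cn^{-1/2}$.

\textit{Lower bound.} Fix $g$, $h$, and a $\phi$ allowed in (\ref{eq:J}).
Let the field be $g+\tau h$. For small $\tau$, the map
$\psi(t):=t-\tau\phi(t)$ is an increasing bijection of $[0,1]$. Suppose
that sensor $i$ also reports $\tilde U_i:=\psi^{-1}(U_i)$. This variable
has density $1-\tau\phi'$. Given $\tilde U_i$, the reading is Gaussian
with mean $(g+\tau h)(\psi(\tilde U_i))$. The Fisher information of the
$n$ i.i.d.\ pairs at $\tau=0$ is therefore
$n(\|\phi'\|^2+\sigma^{-2}\|h-g'\phi\|^2)$. Sorting by $\tilde U_i$
recovers $Y_1,\ldots,Y_n$. By Fact~\ref{fact:fisher}, the Fisher matrix
of the actual data is at most $nJ_g$.

Let $A\phi:=g'\phi$, with the domain normed by $\|\phi'\|$. Then
$\|A\|\le2\pi\beta$, and $J_g$ is the compression of
$(\sigma^2I+AA^\dagger)^{-1}$ to ${\cal T}_b$. Hence
\begin{align}
J_g^{-1}\ge\sigma^2I, \label{eq:trivial}
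\end{align}
and $J_g^{-1}$ and its first derivatives are bounded by $\beta^C$.

We now argue as in~\cite{gill}. Let $f(g,y)$ be the joint density of the
field and the data. With the divergence taken row by row in $g$, set
\begin{align*}
\mathbf s:=f^{-1}\operatorname{div}(J_g^{-1}f)
=J_g^{-1}\nabla\log f(y\mid g)
+\big[\operatorname{div}J_g^{-1}-(2b+1)J_g^{-1}g\big].
\end{align*}
The first term has mean zero given $g$, so
$\eE\|\mathbf s\|^2\le n\,\eE\tr J_g^{-1}+b^C$. For any estimate
$\widetilde G$ of finite distortion, integration by parts in $g$ gives
$\eE\langle\widetilde G-g,\mathbf s\rangle=\eE\tr J_g^{-1}$. There are no
boundary terms because $f$ has Gaussian decay. By the Cauchy--Schwarz
inequality,
\begin{align*}
KD_n\ge\frac{(\eE\tr J_g^{-1})^2}{n\,\eE\tr J_g^{-1}+b^C}.
\end{align*}
Together with (\ref{eq:trivial}), this proves the lower bound. \epf

\subsection{Conditioning of the leakage matrix $T$}

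Both sides of Theorem~\ref{thm:linear} are governed by the matrix
(\ref{eq:T}). In this subsection $K\ge2$, $m$ exceeds a large constant,
and $L:=\log m$. The notation $x\lesssim y$ means $x\le L^Cy$.

Only $\xi_0,\ldots,\xi_{m-1}$ enter $T$. Replace the later coefficients
by an infinite independent sequence, so that
\begin{align*}
F(z):=\sum_{s\ge0}\xi_sz^s,\qquad|z|<1,
\end{align*}
has i.i.d.\ ${\cal CN}(0,I_K)$ coefficients. Call such a series
\textit{standard}. For a point $\zeta$ of the disc, write
$\rho:=1-|\zeta|^2$. Then $\rho|F(\zeta)|^2$ has the Gamma law of shape
$K$.

Put $r:=1-1/m$ and $r_1:=1-1/(2m)$. Let ${\cal E}$ be the event that
$m^{-5}\le|F|\le m^5$ on $|z|\le r_1$. Then
\begin{align}
\pP({\cal E}^c)\le Cm^{-2}. \label{eq:E}
\end{align}
Indeed, $|F|+|F'|\le\sum_s(s+1)|\xi_s|r_1^{s-1}$ on this disc. The sum
has root-mean-square at most $Cm^2$, so it exceeds $m^3$ with probability
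at most $Cm^{-2}$. If it does not, a value $|F|<m^{-5}$ forces
$|F|<2m^{-5}$ at one of the $Cm^{16}$ points of an $m^{-8}$-net. At each
point this has probability at most $Cm^{-20}$.

\textit{The Schur recursion.} Write a row or column $v$ of length $K$ as
$(v^\sharp,v^\flat)$, where $v^\sharp$ is the first entry. Let
$\mathbf e:=(1,0,\ldots,0)^T$ and
$Z(z):=\operatorname{diag}(z,1,\ldots,1)$. Define
\begin{align*}
F_0:=R_0F,\qquad F_{k+1}:=z^{-1}R_{k+1}ZF_k .
\end{align*}
Each $R_k$ is a unitary matrix, chosen as a function of the constant term
on which it acts, so that
\begin{align*}
F_k=\sqrt{d_k}\,\mathbf e+zH_k(z)
\end{align*}
with $d_k>0$ and $H_k$ analytic. Put $\eta_{k+1}:=H_k^\flat(0)$. Since
$z^{-1}ZF_k=(\sqrt{d_k}+zH_k^\sharp,H_k^\flat)$, we have $d_0=|\xi_0|^2$
and
\begin{align*}
d_{k+1}=d_k+|\eta_{k+1}|^2,\qquad
H_{k+1}=R_{k+1}\big(H_k^\sharp,\ (H_k^\flat-\eta_{k+1})/z\big).
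\end{align*}
By induction and unitary invariance, $H_k$ is standard and independent of
$(\xi_0,\eta_1,\ldots,\eta_k)$. In particular, $d_k$ is Gamma of shape
$K+(K-1)k$. The matrix polynomial $\Theta_k:=R_kZ\cdots R_1ZR_0$ has
degree at most $k$. It is unitary on the unit circle and contractive
inside, and
\begin{align}
\Theta_kF=z^kF_k,\qquad|\det\Theta_k(z)|=|z|^k. \label{eq:Theta}
\end{align}

Let $0<|\zeta|\le r$ and $F(\zeta)\neq0$. For a row $c$ with
$cF(\zeta)=0$, put $c_k:=c\,\Theta_k(\zeta)^{-1}$. Then
$c_kF_k(\zeta)=0$ and
\begin{align}
|c|\le|c_k|\le|c|\,\frac{|F_k(\zeta)|}{|F(\zeta)|}. \label{eq:det}
\end{align}
The first inequality is contractivity. For the second, note that the map
$c\mapsto c_k$ on all rows has determinant of modulus $|\zeta|^{-k}$. It
stretches the quotient by the hyperplane $\{cF(\zeta)=0\}$ by the factor
$|F(\zeta)|/|\zeta^kF_k(\zeta)|$. So its $K-1$ singular values on the
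hyperplane have product $|F_k(\zeta)|/|F(\zeta)|$, and each is at least
one.

Let $\gamma(\zeta)$ be the largest of these singular values for $k=m$.
Their product is typically of order $(m\rho)^{1/2}$. The next lemma shows
that this growth is shared evenly among the $K-1$ directions, which is
the source of the exponent $\alpha=1/(K-1)$.

\begin{lemma}
\label{lem:growth}
For $0<|\zeta|\le r$,
$\ \eE\big[\one_{\cal E}\,\gamma(\zeta)^2/|F(\zeta)|^2\big]
\lesssim\rho\,(m\rho)^\alpha$.
\end{lemma}

\pf Let $c$ be a unit row, chosen as a function of $F(\zeta)$, with
$cF(\zeta)=0$. By summing over an orthonormal basis of such rows, it is
enough to prove the bound with $|c_m|$ in place of $\gamma$. Put
$v_k:=c_kF_k(0)/\zeta=\sqrt{d_k}\,c_k^\sharp/\zeta$. From
$c_{k+1}=c_kZ(\zeta)^{-1}R_{k+1}^\dagger$ we get
\begin{align}
|c_{k+1}|^2=|c_k|^2+\rho|v_k|^2/d_k,\qquad
\zeta v_{k+1}=v_k+c_k^\flat\eta_{k+1}. \label{eq:rec1}
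\end{align}
Let ${\cal F}_k$ be generated by $\xi_0,\eta_1,\ldots,\eta_k$ and
$F(\zeta)$. By (\ref{eq:Theta}), $F(\zeta)$ may be replaced here by
$H_k(\zeta)$. Gaussian regression of $H_k(0)$ on $H_k(\zeta)$ gives
$\eta_{k+1}=\rho H_k^\flat(\zeta)+\zeta\omega$, where
$\omega\sim{\cal CN}(0,I_{K-1})$ is independent of ${\cal F}_k$. The
identity $c_kF_k(\zeta)=0$ reads
$c_k^\flat H_k^\flat(\zeta)=-v_k(1+\zeta H_k^\sharp(\zeta)/\sqrt{d_k})$.
Substituting both into (\ref{eq:rec1}) yields
\begin{align}
v_{k+1}=\big(\bar\zeta-\rho H_k^\sharp(\zeta)/\sqrt{d_k}\big)v_k
+c_k^\flat\omega. \label{eq:rec2}
\end{align}

Let $k_0:=\min(m,\lceil L^4/\rho\rceil)$. Let ${\cal A}_k\in{\cal F}_k$
be the event that
\begin{align*}
\rho|H_i(\zeta)|^2\le L^2\quad\mbox{and}\quad|d_i-(K-1)i|\le i/L
\qquad\mbox{for all } k_0\le i\le k .
\end{align*}
Gamma tail bounds give $\pP({\cal A}_m^c)\le Cm\exp(-L^2/C)$. On
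${\cal E}$, (\ref{eq:det}) gives
$|c_m|^2/|F(\zeta)|^2\le m^{20}|F_m(\zeta)|^2$. By Cauchy--Schwarz,
${\cal A}_m^c$ thus contributes at most $1/m\le\rho(m\rho)^\alpha$ to the
expectation.

Let $k_0\le k<m$. On ${\cal A}_k$ we have
$\rho|H_k^\sharp(\zeta)|/\sqrt{d_k}\le\sqrt2\rho/L$, so (\ref{eq:rec2})
implies
\begin{align*}
\eE(|v_{k+1}|^2\mid{\cal F}_k)\le
\big(1-\rho(1-3/L)\big)|v_k|^2+|c_k|^2 .
\end{align*}
Set $\kappa_k:=\alpha(1+5/L)/k$ and $\Phi_k:=|c_k|^2+\kappa_k|v_k|^2$. On
${\cal A}_k$ we also have $\kappa_k(1-3/L)\ge1/d_k$. Using
(\ref{eq:rec1}) and $\kappa_{k+1}\le\kappa_k$, we obtain
\begin{align*}
\eE(\one_{{\cal A}_{k+1}}\Phi_{k+1}\mid{\cal F}_k)
\le(1+\kappa_k)\,\one_{{\cal A}_k}\Phi_k .
\end{align*}
The product of the factors $1+\kappa_k$ is at most
$C(m/k_0)^{\alpha(1+5/L)}\le C(m\rho)^\alpha$.

To bound the starting value, use $|c_k^\sharp/\zeta|\le|c_{k+1}|$ and
$|F_{k+1}(\zeta)|\le\sqrt{d_k}+|H_k(\zeta)|$. With
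$\Gamma:=\rho|F(\zeta)|^2$, (\ref{eq:det}) then gives
$\Phi_{k_0}\le C|c_{k_0+1}|^2\le CL^4/\Gamma$ on ${\cal A}_{k_0}$.
Therefore
\begin{align*}
\eE\big(\one_{{\cal A}_m}|c_m|^2/|F(\zeta)|^2\ \big|\ F(\zeta)\big)
\le CL^4\rho\,(m\rho)^\alpha\,\Gamma^{-2}.
\end{align*}
On ${\cal E}$ we have $\Gamma\ge m^{-11}$. Since $K\ge2$,
$\eE(\Gamma^{-2};\Gamma\ge m^{-11})\le CL$, and the lemma follows. \epf

\textit{A left inverse of $T$.} Work on ${\cal E}$. Let $\int\cdot\,\dd A$
be the area integral over $|\zeta|<r$, and let $\langle\cdot\rangle_r$ be
the mean over $|\zeta|=r$. Define
\begin{align*}
p:=F^\dagger/|F|^2,\qquad c:=\bar\partial p,\qquad
\nu:=\partial\bar\partial\log|F|^2 .
\end{align*}
If $F'_\perp$ is the part of $F'$ orthogonal to $F$, then
$c=(F'_\perp)^\dagger/|F|^2$ and $\nu=|F'_\perp|^2/|F|^2$. So $pF=1$,
$cF=0$ and $|c|=\sqrt\nu/|F|$. With
$c_m(\zeta)=c(\zeta)\Theta_m(\zeta)^{-1}$, set
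\begin{align*}
V_\zeta(z):=\frac{c_m(\zeta)\Theta_m(z)-c(\zeta)}{\zeta-z}
=\sum_{l<m}V_{\zeta,l}\,z^l .
\end{align*}
Since $\gamma\ge1$, this polynomial row satisfies
\begin{align}
|V_\zeta(z)|\le\frac{2\gamma(\zeta)\sqrt{\nu(\zeta)}}
{|F(\zeta)|\,|\zeta-z|},\qquad|z|=1. \label{eq:V}
\end{align}

\begin{lemma}
\label{lem:division}
On ${\cal E}$, for every scalar polynomial $f=\sum_if_iz^i$ and every
$u\in\cC^m$,
\begin{align}
\sum_{i<m}f_iu_i=\sum_{l<m}\Big[\langle fp\,\zeta^{-l}\rangle_r
+\frac1\pi\int fV_{\zeta,l}\,\dd A\Big](Tu)_l. \label{eq:inverse}
\end{align}
Moreover,
\begin{align}
\int|f|^2\rho\,\nu\,\dd A\le CL\|f\|^2,\qquad
\int|f|^2\rho^3\nu\,\dd A\le CL\|\Delta^{-1}f\|^2. \label{eq:carleson}
\end{align}
\end{lemma}

\pf By (\ref{eq:T}), every power series row $Q=\sum_lQ_lz^l$ satisfies
\begin{align}
\sum_{i<m}(QF)_i\,u_i=\sum_{l<m}Q_l(Tu)_l. \label{eq:dual}
\end{align}
The brackets in (\ref{eq:inverse}) are the Taylor coefficients of
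\begin{align*}
Q(z):=\frac1{\jj2\pi}\oint_{|\zeta|=r}\frac{fp\,\dd\zeta}{\zeta-z}
+\frac1\pi\int fV_\zeta(z)\,\dd A
=f(z)p(z)+\frac1\pi\int\frac{f(\zeta)c_m(\zeta)\Theta_m(z)}{\zeta-z}\,
\dd A .
\end{align*}
The second form, valid for $|z|<r$, is the Cauchy--Pompeiu formula for
$fp$. Using (\ref{eq:Theta}) and $c_m(\zeta)F_m(\zeta)=0$, we get
\begin{align*}
Q(z)F(z)=f(z)+\frac{z^m}\pi\int f(\zeta)c_m(\zeta)
\frac{F_m(z)-F_m(\zeta)}{\zeta-z}\,\dd A .
\end{align*}
The integrand is bounded, by (\ref{eq:det}). So $QF=f+O(z^m)$, and
(\ref{eq:dual}) gives (\ref{eq:inverse}).

For (\ref{eq:carleson}) we use Uchiyama's argument. The function
$\psi:=\log|F|^2/(10L)$ lies in $[-1,1]$ on $|\zeta|\le r_1$, and
\begin{align*}
\partial\bar\partial(e^\psi|f|^2)
=e^\psi\big(|f'+f\partial\psi|^2+|f|^2\partial\bar\partial\psi\big)
\ge|f|^2\nu/(10eL).
\end{align*}
For $s\le r_1$, Green's formula and $\log(s/|\zeta|)\ge s-|\zeta|$ give
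\begin{align*}
\int_{|\zeta|<s}|f|^2(s-|\zeta|)\,\nu\,\dd A\le CL\sum_i|f_i|^2s^{2i}.
\end{align*}
Since $r_1-|\zeta|\ge\rho/4$ for $|\zeta|\le r$, the choice $s=r_1$
proves the first bound. For the second, multiply by $r_1-s$ and integrate
over $0<s<r_1$. The weight on the left becomes $(r_1-|\zeta|)^3/6$, and
the weights on the right are at most $(i+1)^{-2}$. \epf

The next theorem bounds the noise gain of $T$. It also finds a nearly
null vector with controlled derivative. Such control is needed because
(\ref{eq:J}) penalizes rough displacements.

\begin{theorem}[Conditioning of $T$]
\label{thm:toeplitz}
Fix $K\ge2$.
\begin{enumerate}
\item[(a)] $\eE\min\{m,\tr(T^\dagger T)^{-1}\}\lesssim m^\alpha$.
\item[(b)] With probability tending to one as $m\to\infty$, some
$u\in\cC^m$ satisfies
\begin{align}
\|Tu\|\le2,\qquad\|\Delta u\|^2\lesssim m,\qquad
\|u\|^2\gtrsim m^\alpha. \label{eq:weak}
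\end{align}
\end{enumerate}
\end{theorem}

\pf Put $I_0:=\langle|F|^{-2}\rangle_r$ and
$I_k:=\int\gamma^2|F|^{-2}\rho^{-k}\dd A$ for $k=2,3$. We have
$\eE|F(\zeta)|^{-2}=\rho/(K-1)$, and $(m\rho)^\alpha\le m\rho$ for
$|\zeta|\le r$. With Lemma~\ref{lem:growth}, this gives
\begin{align}
\eE I_0\le2/m,\qquad\eE(\one_{\cal E}I_2)\lesssim m^\alpha,\qquad
\eE(\one_{\cal E}I_3)\lesssim m. \label{eq:I}
\end{align}

(a) Taking $f=z^i$, $i<m$, in (\ref{eq:inverse}) produces a left inverse
of $T$. Its squared Frobenius norm is at least $\tr(T^\dagger T)^{-1}$.
By Bessel's inequality and $r^{-m}\le4$, the circle terms contribute at
most $CmI_0$. For the area terms, the first bound in (\ref{eq:carleson})
and duality give, for any scalar function $\chi$,
\begin{align*}
\sum_i\Big|\int\zeta^i\chi\,\dd A\Big|^2
\le CL\int\frac{|\chi|^2}{\rho\,\nu}\,\dd A .
\end{align*}
Apply this to each entry of each $V_{\zeta,l}$. The mean of
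$|\zeta-z|^{-2}$ over $|z|=1$ is $1/\rho$. So by (\ref{eq:V}) the area
terms contribute at most $CLI_2$. Now (a) follows from (\ref{eq:E}) and
(\ref{eq:I}).

(b) The vector $u$ is constructed first, and its two norms are then
estimated.

\textit{Step 1: construction.} The lower right $(K-1)\times(K-1)$ block
of the unitary matrix $R_k$, $k\ge1$, has determinant of modulus
$|(R_k)_{11}|=(d_{k-1}/d_k)^{1/2}$. On rows with first entry zero,
$R_kZ(0)$ acts as this block. So there is a unit row $\theta$ with
$\theta^\sharp=0$ such that $y:=\theta\,\Theta_m(0)$ satisfies
$0<|y|\le(d_0/d_m)^{\alpha/2}$. The matrix $\Theta_m^{-1}$ is a
polynomial in $1/z$ with constant term $\Theta_m(0)^\dagger$. Define
\begin{align*}
w(z):=z\big(\Theta_m(z)^{-1}-\Theta_m(0)^\dagger\big)\theta^\dagger
=\sum_{l<m}w_lz^{-l}.
\end{align*}
Then $|w|\le2$ on $|z|=1$. The maximum principle for $z^mw$ gives
$|w|\le8$ on $|z|=r$. For each polynomial row $Q$,
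\begin{align}
\sum_{l<m}Q_lw_l=\mbox{the constant term of }\
zQ\,\Theta_m^{-1}\theta^\dagger. \label{eq:const}
\end{align}

Suppose that $QF=O(z^m)$. Then $Q\Theta_k^{-1}$ is a polynomial for every
$k\le m$. Indeed, if this holds for some $k<m$, then
$Q\Theta_k^{-1}F_k=z^{-k}QF$ vanishes at $0$. Hence so does the first
entry of $Q\Theta_k^{-1}$, which gives the claim for $k+1$. Thus
(\ref{eq:const}) is zero for all such $Q$. By (\ref{eq:dual}), every
linear functional that vanishes on the range of $T$ vanishes at $(w_l)$.
So $(w_l)=Tu$ for some $u$, and $\|Tu\|\le2$.

\textit{Step 2: the derivative.} The mean of $|\zeta-z|^{-1}$ over
$|z|=1$ is at most $CL$. So on ${\cal E}$, (\ref{eq:inverse}),
(\ref{eq:V}) and the pointwise bounds on $w$ give
\begin{align}
\Big|\sum_{i<m}f_iu_i\Big|\le8\big\langle|f|/|F|\big\rangle_r
+CL\int\frac{|f|\,\gamma\sqrt\nu}{|F|}\,\dd A. \label{eq:test}
\end{align}
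Take the supremum over $f$ of degree less than $m$ with
$\|\Delta^{-1}f\|\le1$. Such $f$ have $\|f\|\le m$. Cauchy--Schwarz and
the second bound in (\ref{eq:carleson}) give
$\|\Delta u\|^2\lesssim m^2I_0+I_3$. By (\ref{eq:I}) and Markov's
inequality, $\|\Delta u\|^2\lesssim m$ with probability tending to one.

\textit{Step 3: the norm.} Take $Q:=(y-\theta\Theta_m)/z$. Since
$\theta\Theta_mF=z^m\theta F_m=O(z^{m+1})$, we have $y\xi_0=0$ and
$QF=yF/z+O(z^m)$. By (\ref{eq:dual}) and (\ref{eq:const}),
\begin{align*}
y\sum_{i<m}\xi_{i+1}u_i=|y|^2-1 .
\end{align*}
With probability tending to one, $d_0\le L$ and $d_m\ge m/2$, and then
\begin{align}
\Big|\sum_{i<m}\xi_{i+1}u_i\Big|\ge m^{\alpha/2}/L. \label{eq:big}
\end{align}

We show that the large indices contribute little to this sum. Let $f$ be
one component of $\sum_{M\le i<m}\xi_{i+1}z^i$. The Gaussian variables
$f(\zeta)$ and $F'(\zeta)$ have mean squares at most $|\zeta|^{2M}/\rho$
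and $C\rho^{-3}$. Also $\nu\le|F'|^2/|F|^2$, and
$\eE|F(\zeta)|^{-3}=C\rho^{3/2}$ because $K\ge2$. H\"older's inequality
with exponents $6,6,\frac32$ gives
$\eE(|f|^2\nu)\le C|\zeta|^{2M}\rho^{-3}$. Take expectations in
(\ref{eq:test}), and use Cauchy--Schwarz and Lemma~\ref{lem:growth}:
\begin{align*}
\eE\Big[\one_{\cal E}\Big|\sum_{M\le i<m}\xi_{i+1}u_i\Big|\Big]
\lesssim1+\int|\zeta|^M\rho^{-1}(m\rho)^{\alpha/2}\,\dd A
\lesssim(m/M)^{\alpha/2}.
\end{align*}
The constants do not depend on $M\in[1,m)$. Let $M$ be a sufficiently
large fixed power of $L$, rounded up. With probability tending to one,
this tail is less than half the right side of (\ref{eq:big}), and
$\sum_{i<M}|\xi_{i+1}|^2\le LM$. Cauchy--Schwarz on the terms $i<M$ now
gives $\|u\|^2\ge m^\alpha/(4L^3M)$. \epf

\subsection{The optimal distortion}

\begin{theorem}[Distortion with $K$ fields]
\label{thm:main}
Fix $K\ge1$ and $\sigma_0>0$, and define $\alpha$ by (\ref{eq:law}). In
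the model of Section~\ref{sec:setup}, there is a $C$ such that for all
$b\ge3$, $\sigma_0^2\le\sigma^2\le b$ and $n\ge b^C$,
\begin{align*}
(\log b)^{-C}\ \le\ \frac{nD_n}{\sigma^{2(1-\alpha)}\,b^{1+\alpha}}\
\le\ (\log b)^C .
\end{align*}
The estimate (\ref{eq:estimate}) achieves the upper bound.
\end{theorem}

\pf From now on $L:=\log b$, and $\lesssim$ refers to this $L$. Put
$m:=\lfloor b/\max(1,\sigma^2)\rfloor$. Then $1\le m\le b$, and $m$ is
within a constant factor of $b/\sigma^2$. The claim is that
$b^2m^{\alpha-1}\lesssim nD_n\lesssim b^2m^{\alpha-1}$.

The $\xi_s$ are again the coefficients of the field. Let ${\cal G}$ be
the event that
\begin{align*}
\max_{|z|=1}\Big|\sum_{s<M}\xi_sz^s\Big|^2\le ML^2
\qquad\mbox{for all } 1\le M\le2b+1 .
\end{align*}
At each $z$ the sum is Gaussian with mean square $KM$. By Bernstein's
inequality, the maximum of its norm is at most twice the maximum over
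$Cb$ equispaced points. So $\pP({\cal G}^c)\le Cb^2\exp(-L^2/C)$. On
${\cal G}$ we have $\|g'\|_\infty\le2\pi bL$ and $\|S\|^2\le3bL^2$.
Further, $S$ has squared norm at most $ML^2$ on sequences supported in
$[0,M)$, for every $M\ge1$.

\textit{Upper bound.} Let
$\widetilde B:=B^\circ-\eE(B^\circ\mid N^\tout,g)$. We first show that
\begin{align}
\eE\|\widetilde B\|^2\lesssim m^{\alpha-1}. \label{eq:bridge}
\end{align}
Given $g$, the variance of $\widetilde B(t)$ is at most $1/12$. This
settles the cases where $K=1$ or $m$ is bounded.

Otherwise let $u:=(B_1,B_2,\ldots)$, and split it at index $m$ as
$u_{<m}+u_{\ge m}$. By (\ref{eq:leak}),
\begin{align*}
\frac{\sqrt{2b+1}}{\jj2\pi(b+l+1)}\,N_{b+l+1}
=(Tu_{<m})_l+\varepsilon_l,\qquad0\le l<m .
\end{align*}
The error $\varepsilon$ is a sum of three terms. For $g\in{\cal G}$,
their covariance matrices have the following norm bounds.
\begin{itemize}
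\item The term $(Su_{\ge m})_l$ splits into independent contributions of
the blocks $[M,2M)$, $M=m,2m,4m,\ldots$. This gives
$\sum_M2ML^2/(2\pi M)^2\le L^2/m$.
\item The term $-(S\Delta u)_l/(b+l+1)$ gives at most $L^2/b$, since
$\Delta u$ has covariance $(2\pi)^{-2}I$.
\item The measurement noise gives at most $\sigma^2/b$.
\end{itemize}
Hence $\eE(\varepsilon\varepsilon^\dagger\mid g)\le(CL^2/m)I$. Estimate
$u_{<m}$ by least squares and $u_{\ge m}$ by zero. The conditional mean
does at least as well, so on ${\cal G}$,
\begin{align*}
\eE(\|\widetilde B\|^2\mid g)\le\frac{CL^2}m
\Big(1+\min\{m,\tr(T^\dagger T)^{-1}\}\Big).
\end{align*}
The minimum is allowed because the left side is at most $1/12$.
Theorem~\ref{thm:toeplitz}(a) now gives (\ref{eq:bridge}).

Since $g'\in{\cal T}_b$, the leakage $N^\tout$ depends on $B$ only
through $B^\circ$. So $(g,B^\circ,N^\tout)$ is jointly stationary, and
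$\eE\widetilde B(0)^2=\eE\|\widetilde B\|^2$. The residual
$N^\tin-\Lambda_gN^\tout$ is the sum of
$P(g'(\widetilde B-\widetilde B(0)))$ and the independent in-band noise.
Therefore
\begin{align*}
\eE\|N^\tin-\Lambda_gN^\tout\|^2
\le\sigma^2K(2b+1)+Cb^2L^2\,\eE\|\widetilde B\|^2
+\eE(\|g'\|_\infty^2;{\cal G}^c)\lesssim b^2m^{\alpha-1}.
\end{align*}
Here we used $\sigma^2b\le b^2/m$, and the last expectation is at most
$C$ by Cauchy--Schwarz. The upper bound follows from
Theorem~\ref{thm:linear}.

\textit{Lower bound.} An estimate for one field can be applied separately
to each of two fields. So the case $K=1$ follows from the case $K=2$, and
we let $K\ge2$. By Theorem~\ref{thm:linear}, it is enough to show that
$\tr J_g^{-1}\gtrsim b^2m^{\alpha-1}$ with probability at least $1/2$. If
$m$ is bounded, then $\sigma^2\ge b/C$ and this follows from
(\ref{eq:trivial}). So let $m$, and hence $b$, be large.

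Write $|g'|^2=\sum_k\mu_ke_k$. Then $\eE\mu_0\ge2b^2$, and $\eE\mu_k=0$
for $k\ne0$. The $O(b)$ coefficients of $g'$ have variance at most $Cb$,
so the Gaussian fourth-moment formula gives
$\operatorname{Var}\mu_k\le Cb^3$. The primitive
$\Omega:=\sum_{k\ne0}\mu_ke_k/(\jj2\pi k)$ therefore has
$\eE\|\Omega\|_\infty\le Cb^{3/2}L$. With probability at least $1/2$, all
of the following hold: the event ${\cal G}$ occurs, $\mu_0\ge b^2$,
$\|\Omega\|_\infty\le b^{3/2}L^2$, and some $u$ satisfies
(\ref{eq:weak}). On this event, set
\begin{align*}
\phi:=2\operatorname{Re}\sum_{i<m}u_i(e_{i+1}-1),\qquad h:=P(g'\phi).
\end{align*}
Then $\phi(0)=0$, $\|\phi'\|^2\lesssim m$ and
$\|\phi\|^2\gtrsim m^\alpha$. By (\ref{eq:leak}),
\begin{align*}
\|g'\phi-h\|^2\le\frac Cb\big(b^2\|Tu\|^2+mL^2\|\Delta u\|^2\big)
\lesssim b .
\end{align*}
So (\ref{eq:J}) gives
$\langle J_gh,h\rangle\lesssim b/\sigma^2+m\lesssim m$. Integration by
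parts gives
\begin{align*}
\|g'\phi\|^2=\mu_0\|\phi\|^2-2\int_0^1\Omega\,\phi\,\phi'\,\dd t
\ge b^2\|\phi\|^2\Big(1-\frac{2L^2\|\phi'\|}{\sqrt b\,\|\phi\|}\Big).
\end{align*}
The fraction is at most $L^Cb^{-\alpha/2}$, which tends to zero. Hence
$\|h\|^2=\|g'\phi\|^2-\|g'\phi-h\|^2\gtrsim b^2m^\alpha$, and
\begin{align*}
\tr J_g^{-1}\ge\frac{\|h\|^2}{\langle J_gh,h\rangle}
\gtrsim b^2m^{\alpha-1},
\end{align*}
as required. \epf

\section{Conclusions}
\label{sec:conclusions}

Independent flat-spectrum Gaussian fields help to locate the sensors that
they share. For $2\le K\le2b$ and perfect samples, the ratio $K/(K-1)$
appears as the oversampling factor needed for exact recovery up to shift
and reflection. For fixed $K\ge2$ and noisy ordered samples, the same
ratio is the exponent of the bandwidth in the least distortion.

The noisy result was proved for $n\ge b^C$, with $C$ not optimized. It
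remains open whether it persists down to $n$ of order $b^{K/(K-1)}$,
where (\ref{eq:law}) is of order one for fixed $\sigma$. The exact
logarithmic factors, and the passage between the two results as
$\sigma\to0$, are also not determined here.

\end{document}
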